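# Minimax integrated error of distribution estimators for stationary spatial data

Claude

*Autonomous unpublished manuscript*

**Abstract** The spatial Bootstrap of García-Soidán, Menezes and Rubiños resamples from a kernel estimator of the joint distribution at $k$ sites of $\mathbb R^d$. Its rate deteriorates as $q=d(k-1)$ grows. We determine how much of this loss can be avoided when the squared error is integrated over the thresholds and over sites ranging in $k$ disjoint unit cubes, for fixed $k\ge2$. The process is stationary and mixing, its distribution has Sobolev smoothness $\beta>0$ in the lags, and it is observed at $n$ random locations in a region of volume proportional to $n$. The minimax error has exact order $n^{-2\beta/(2\beta+q)}$ if $q\le2\beta$, and $(\log n/n)^{1/2}$ if $q>2\beta$. The second rate involves neither $k$, $d$ nor $\beta$. In contrast, no sum of functions of at most $k$ observations improves on $n^{-2\beta/(2\beta+q)}$ in the worst case. This includes all kernel estimators with bandwidths chosen from the locations. The optimal estimator is the distribution of a stationary process, so it can be resampled, although it is obtained by exhaustive search.

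**Keywords** Distribution estimation · Metric entropy · Minimax rate · Resampling method · Stationarity

**Mathematics Subject Classification** 62C20 · 62G09 · 62M30

## 1 Introduction

Nonparametric resampling of a spatial process at selected sites calls for an estimate of its joint distribution there. Under irregular sampling, no exact translate of those sites is observed. García-Soidán et al. (2014) handle this by weighting each $k$-tuple of observations according to how nearly it is such a translate. Their estimator smooths over $q=d(k-1)$ lag coordinates. At constant sampling density, their bias and variance orders lead to a mean squared error of order $n^{-4/(4+q)}$. For the planar choices $k=15$ and $k=40$ of their numerical studies, this is $n^{-1/8}$ and $n^{-2/41}$. Such rates cannot be improved for a general twice differentiable function of $q$ variables. The distributions of a stationary process, however, are not general functions of the lags.

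Smoothing over lags was studied for the covariance by Hall and Patil (1994), and for joint densities by Lu and Tjøstheim (2014). Block resampling under random designs (Lahiri and Zhu 2006) targets the law of a statistic instead. Mastrilli (2025) gives minimax bounds for a second-order characteristic of point processes. At two sites, Bochner's theorem places an $\ell_1$ constraint on the spectrum. Constraints of that kind are known to produce dimension-free rates (Barron 1993) and to make linear estimators suboptimal (Donoho and Johnstone 1994), but no such constraint holds for $k\ge3$. The closest statistical result we know for higher orders is the tensor completion bound of Ghadermarzy et al. (2019) for mixtures of bounded product arrays. It does not use translation invariance, and it grows as the square root of the side of the array.

The aim of this work is to find the best rate for every fixed $k$, when the error is averaged over the sites. We show that stationarity leaves only a logarithmic dependence on the spatial resolution. For mixing processes sampled at constant density, any positive Sobolev smoothness then gives the rate $(\log n/n)^{1/2}$. For sites in disjoint cubes, we prove a matching lower bound when $q>2\beta$, and we show that no choice of location-based weights attains it. To our knowledge, these results are new for $k\ge3$.

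The passage from entropy to risk follows standard lines (Yang and Barron 1999). The entropy calculation uses a special case of a Gaussian tensor inequality conjectured by Boedihardjo (2024, Remark 1.4). Sharp bounds for general variance profiles are given by Dai and Wang (2026). We claim no novelty for that inequality, and include a short proof of the case needed.

## 2 Rates for the multivariate distribution

Fix $k\ge2$ and $d\ge1$, and put $q=d(k-1)$. Any trend is assumed known and removed. The process is modeled as

$$Z(s)=\Psi(W(s),U_s),\qquad s\in\mathbb R^d, \tag{1}$$

where $\Psi$ is a real Borel function, $W$ is a jointly measurable, strictly stationary process with values in a standard Borel space, and the $U_s$ are independent uniform variables, independent of $W$. This covers every measurable stationary process, with or without an added nugget effect.

For $\mathbf s=(s_1,\dots,s_k)$ and $x\in\mathbb R^k$, write

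$$F_{\mathbf s}(x)=P(Z(s_1)\le x_1,\dots,Z(s_k)\le x_k).$$

The sites range over $B=B_1\times\dots\times B_k$, for fixed cubes $B_j=b_j+[0,1]^d$. Let $\nu$ be any fixed probability measure on $\mathbb R^k$, possibly a point mass. The error of an estimator is

$$\mathrm{MISE}(\hat F)=E\|\hat F-F\|^2,\qquad \|F\|^2=\int_B\int F_{\mathbf s}(x)^2\,\nu(dx)\,d\mathbf s .$$

The following hypotheses are assumed throughout.

- (i) The data are $(t_i,Z(t_i))$, $i\le n$, with $t_i=\lambda u_i$ and $\lambda=\lambda(n)\to\infty$. The $u_i$ are independent of each other and of $Z$. Their common density $g_0$ on $[0,1]^d$ is bounded and bounded away from zero.
- (ii) If events $A$ and $A'$ are determined by $Z$ on two sets of at most $k$ sites each, at distance at least $r>0$, then $|P(A\cap A')-P(A)P(A')|\le Mr^{-\gamma}$.
- (iii) For each $x$ there are a number $\vartheta_x^0\in[0,1]$ and a function $\vartheta_x$ with Sobolev norm $\|\vartheta_x\|_{H^\beta(\mathbb R^q)}\le M$ such that $F_{\mathbf s}(x)=\vartheta^0_x+\vartheta_x(s_2-s_1,\dots,s_k-s_1)$ for almost all $\mathbf s\in B$.

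Here $\gamma>d$, $\beta>0$ and $M>0$ are fixed, and $\mathcal Z$ denotes the class of processes (1) satisfying (ii) and (iii). The positive constants $c$ and $C$ may change from line to line. They depend only on $k,d,\beta,\gamma,M,B,g_0,\nu$ and any bounds imposed on $n/\lambda^d$. All risk bounds are for large $n$.

We say that an estimator has *degree $k$* if it can be written as

$$\hat F_{\mathbf s}(x)=\sum_{J\subset\{1,\dots,n\},\ |J|\le k}\phi_J\big(\mathbf s,x,t_1,\dots,t_n,(Z(t_i))_{i\in J}\big) \tag{2}$$

for measurable functions $\phi_J$. The discrete and continuous estimators of García-Soidán et al. (2014) have this form whenever their bandwidths do not depend on the observed values. So do their variants with signed weights, higher-order kernels or all pairwise lags.

**Theorem 1** *Suppose that the cubes $B_j$ are pairwise disjoint and $n^k\lambda^{-q}\ge1$. Then every estimator of degree $k$ satisfies*

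$$\sup_{\mathcal Z}\mathrm{MISE}(\hat F)\ge c\,(n^k\lambda^{-q})^{-2\beta/(2\beta+q)}.$$

For $\beta=2$, this is exactly the order obtained by balancing the squared bias $h^4$ against the variance term $n^{-k}\lambda^qh^{-q}$ of García-Soidán et al. (2014). Thus their trade-off cannot be improved within the class (2). To describe what other estimators can achieve, define

$$r_n=\begin{cases}n^{-2\beta/(2\beta+q)},& q\le2\beta,\\[2pt] (\log n/n)^{1/2},& q>2\beta.\end{cases}$$

**Theorem 2** *Suppose that $n/\lambda^d$ is bounded away from zero. For any cubes $B_j$, disjoint or not, the estimator of Sect. 3 satisfies*

$$\sup_{\mathcal Z}\mathrm{MISE}(\hat F)\le C(r_n+\lambda^{-d}).$$

**Theorem 3** *Suppose that the cubes $B_j$ are pairwise disjoint and $n/\lambda^d$ is bounded above. Then every estimator satisfies*

$$\sup_{\mathcal Z}\mathrm{MISE}(\hat F)\ge c\,r_n.$$

Consequently, for disjoint cubes and $n\asymp\lambda^d$, the minimax error has exact order $r_n$. In that setting, estimators of degree $k$ lose a power of $n$ whenever $q>2\beta$.

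The gain comes from the small size of the set

$$\mathcal G=\{\mathbf s\mapsto F_{\mathbf s}(x):Z\in\mathcal Z,\ x\in\mathbb R^k\}\subset L^2(B).$$

Let $H(\varepsilon)$ be the logarithm of the largest cardinality of an $\varepsilon$-separated subset of $\mathcal G$.

**Proposition 1** *For $0<\varepsilon\le1/2$,*

$$H(\varepsilon)\le C\min\{\varepsilon^{-q/\beta},\ \varepsilon^{-2}\log(1/\varepsilon)\}.$$

Proposition 1 and Theorem 2 are proved in Appendices 1 and 2. Theorems 1 and 3 use the processes of Sect. 4.1 and are proved in Appendices 4 and 5.

*Remark 1* Theorem 2 concerns typical sites. By Markov's inequality, the mean squared error integrated over $x$ is at most $C(r_n+\lambda^{-d})/\eta$ outside a set of configurations of measure $\eta$. Nothing is asserted about a configuration prescribed in advance.

*Remark 2* When $q>2\beta$, smoothness serves only to discard details finer than some power of $1/n$. For example, a stationary Gaussian process with a spherical variogram, with or without nugget, has finite dependence range. Off the diagonals, $F_{\mathbf s}(x)$ is Hölder continuous of order $1/2$ in $\mathbf s$, uniformly in $x$. Theorem 2 therefore applies to it with any $\beta<1/2$ and $M$ large enough.

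*Remark 3* After discretization to $N$ cells, the Fourier coefficients of $F$ are averages of arrays $a_1(\xi_1)\cdots a_k(\xi_k)$, supported on $\xi_1+\dots+\xi_k=0$, with $\|a_j\|_2\le1$. For $k=2$, these arrays have $\ell_1$ norm at most one. For $a_j\equiv N^{-1/2}$, the $\ell_1$ norm is $N^{k/2-1}$. Hence Proposition 1 cannot be reduced to the entropy of an $\ell_1$ ball when $k\ge3$.

## 3 Bootstrap approach

Put $\varepsilon=r_n^{1/2}$ and $\rho=n/\lambda^d$. The estimator and its replicates are obtained as follows.

1. Split the indices into $k$ fixed groups of size $\lfloor n/k\rfloor$, discarding any remainder.
2. Consider each $z\in\mathbb Z^d$ such that all the cubes $z+B_j$ lie in $[0,\lambda]^d$. Let $N_{z,j}$ count the locations of group $j$ in $z+B_j$. Set $m_z=\min\{\lceil\rho\rceil,N_{z,1},\dots,N_{z,k}\}$ and $m=\sum_zm_z$.
3. For each $z$, form $m_z$ tuples by matching, in index order, the first $m_z$ locations of group $j$ in $z+B_j$, for $j=1,\dots,k$. Subtract $z$ from these locations. This gives configurations $\mathbf s^l\in B$ and observed vectors $V^l\in\mathbb R^k$, for $l\le m$.
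4. Fix a maximal $\varepsilon$-separated set $\mathcal G_\varepsilon\subset\mathcal G$. For each $x$, let $\hat\theta_x$ be the first $\theta'\in\mathcal G_\varepsilon$ that minimizes
$$\sum_{l=1}^m\big(I_{\{V^l\le x\}}-\theta'(\mathbf s^l)\big)^2,$$
where the inequality is coordinatewise. Put $\check F_{\mathbf s}(x)=\hat\theta_x(\mathbf s)$.
5. Fix a sequence of processes in $\mathcal Z$ whose distributions are $\|\cdot\|$-dense among those of $\mathcal Z$. Let $Z^*$ be the first whose distance to $\check F$ is within $\varepsilon$ of the infimum, and let $\hat F$ be its $k$-variate distribution.
6. Draw the replicates $(Z^*(s_1),\dots,Z^*(s_k))$ from the law of $Z^*$.

Each $\hat F_{\mathbf s}$ is a distribution function, and it is the conditional distribution of the replicates given the data. Theorem 2 thus bounds the expected squared $L^2(\nu)$ distance between the Bootstrap and true distribution functions at sites drawn uniformly from $B$.

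## 4 Examples

### 4.1 Processes with coupled phases

Both lower bounds use sinusoids with coupled phases, a standard example in higher-order spectral analysis (Nikias and Raghuveer 1987). We place them on a hard-core point process (Matérn 1960) to obtain a finite dependence range.

Assume that the cubes are disjoint, and choose $\delta\in(0,1)$ with $|b_i-b_j|_\infty>1+\delta$ for $i\ne j$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, nonzero and supported in $(0,\delta)^d$. Take $\Lambda$ so large that $[-\Lambda/2,\Lambda/2]^d$ contains every $b_j+[0,\delta]^d$.

From a unit-rate Poisson process, retain the points $y$ having no other point within sup-distance $\Lambda$. Call them *centers*. The *blocks* $y+[-\Lambda/2,\Lambda/2]^d$ are disjoint, and each contains $k$ disjoint *patches* $y+b_j+[0,\delta]^d$.

For an integer $R\ge1$ and a constant integer $K$, specified in Appendix 3, let

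$$\Xi=\Big\{\xi=(\xi_1,\dots,\xi_k):\ \xi_2,\dots,\xi_k\in K\{1,\dots,R\}^d,\ \textstyle\sum_j\xi_j=0\Big\},\qquad|\Xi|=R^q.$$

Give the blocks independent labels $(\xi,\sigma)\in\Xi\times\{-1,0,1\}$ with a common law $Q$. A block is *active* if $\sigma\ne0$.

Each active block independently receives phases $\psi_1,\dots,\psi_k$. These are uniform modulo $2\pi$, subject to $\sum_j\psi_j=0$ if $\sigma=1$ and to $\sum_j\psi_j=\pi$ if $\sigma=-1$. Any $k-1$ of them are independent and uniform. On an active block with center $y$, set

$$W(y+t)=\sum_{j=1}^k\chi(t-b_j)\cos(2\pi\xi_j\cdot t+\psi_j),$$

and put $W=0$ elsewhere. Then $W$ is stationary and $|W|\le1$.

Finally, choose $v_0>0$ such that $X=[-v_0,v_0)^k$ has $\nu(X)\ge1/2$. Let $Z=v_0\zeta$, where the $\zeta(t)\in\{-1,1\}$ are conditionally independent given $W$, with means $W(t)$. Denote the $k$-variate distribution of this process by $F^Q$, and put

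$$a_Q(\xi)=Q(\xi,1)-Q(\xi,-1).$$

**Lemma 1** *There are constants $\tau_0\in(0,1/2]$ and $c_0,c>0$, independent of $R$, and functions $e_\xi$, $\xi\in\Xi$, orthonormal for $\|\cdot\|$, with the following properties.*

- *(a) The process belongs to $\mathcal Z$ if $Q(\sigma\neq0)\le\tau_0$ and $R^\beta\|a_Q\|_2\le c_0$.*
- *(b) $\|F^Q-F^{Q'}\|\ge c\|a_Q-a_{Q'}\|_2$.*
- *(c) If $a_Q-a_{Q'}$ is supported at a single $\xi$, then $|\langle F^Q-F^{Q'},e_\xi\rangle|\ge c|a_Q(\xi)-a_{Q'}(\xi)|$.*

The proof is in Appendix 3.

### 4.2 Rates in the plane

Table 1 compares Theorem 1 with the minimax rate, for twice differentiable distributions in the Sobolev sense. The two separate as soon as four sites are resampled.

**Table 1** Orders of the worst-case MISE for $d=2$, $\beta=2$, disjoint cubes and $n\asymp\lambda^2$

| $k$ | Lower bound for degree $k$ | Minimax rate |
|---|---|---|
| 2 | $n^{-2/3}$ | $n^{-2/3}$ |
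| 3 | $n^{-1/2}$ | $n^{-1/2}$ |
| 4 | $n^{-2/5}$ | $(\log n/n)^{1/2}$ |
| 15 | $n^{-1/8}$ | $(\log n/n)^{1/2}$ |
| 40 | $n^{-2/41}$ | $(\log n/n)^{1/2}$ |

## 5 Conclusions

Under (i)–(iii), with disjoint cubes and constant sampling density, the usual smoothing rate is minimax for the integrated error exactly when $d(k-1)\le2\beta$. Beyond that point the minimax rate stays at $(\log n/n)^{1/2}$, while estimators built by weighting $k$-tuples continue to deteriorate.

The results have several limits. The constants depend on $k$ and $d$, so Table 1 does not predict behavior in small samples. The procedure of Sect. 3 uses the parameters of the class and searches a set of superpolynomial size, and we do not know whether a polynomial-time method attains its rate for every $k$. The minimax rate for $n/\lambda^d\to\infty$ is not determined here, although Theorems 1 and 2 remain valid in that regime.

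## Appendix 1: Proof of Proposition 1

The concentration inequalities used in the appendices, and Sudakov's minoration, can be found in Boucheron et al. (2013).

Let $\Gamma$ be an abelian group of finite order $N\ge3$, and put $L=\log N$ and $\mathcal H=\{\xi\in\Gamma^k:\sum_j\xi_j=0\}$. For $a=(a_1,\dots,a_k)$ with $a_j\in\mathbb C^\Gamma$, define

$$T(a)=\big(a_1(\xi_1)\cdots a_k(\xi_k)\big)_{\xi\in\mathcal H}.$$

Any $k-1$ coordinates of $\xi\in\mathcal H$ are free and determine the remaining one. Hence, for every $i$,

$$\|T(a)\|_2\le\|a_i\|_\infty\prod_{j\ne i}\|a_j\|_2. \tag{3}$$

**Lemma 2** *Let $G(a)=\sum_{\xi\in\mathcal H}g_\xi T(a)_\xi$, where the real and imaginary parts of the $g_\xi$ are independent standard normal variables. Then*

$$E\sup_{\|a_1\|_2,\dots,\|a_k\|_2\le1}|G(a)|\le C\sqrt L,$$

*with $C$ depending only on $k$.*

*Proof* Take integers $1\le i\le k$, $0\le\ell\le\log_2N$ and $1\le r\le\lceil\sqrt L\rceil$. Let $S_{i\ell r}$ be the supremum of $|G(a)|$ over the $a$ such that

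- $\|a_i\|_2\le1$ and $\|a_i\|_\infty\le r(2^\ell L)^{-1/2}$;
- for $j\ne i$, $\|a_j\|_2\le1$ and $a_j$ has at most $2^{\ell+1}$ nonzero entries.

First fix the $a_j$, $j\ne i$. Then $G(a)=\sum_\eta a_i(\eta)v(\eta)$, for a Gaussian vector $v$ with $E\|v\|_2^2=2\prod_{j\ne i}\|a_j\|_2^2\le2$. So the supremum over $a_i$ has mean at most $\sqrt2$. By (3), it is a Lipschitz function of $g$ with constant $r(2^\ell L)^{-1/2}$. It therefore exceeds $\sqrt2+ru$ with probability at most $\exp(-u^22^\ell L/2)$.

For each choice of supports, replace the unit balls of the $a_j$, $j\neq i$, by $1/(2k)$-nets. By multilinearity, $S_{i\ell r}$ is at most twice the resulting maximum. The number of choices of supports and net points is at most

$$\big(N(1+4k)^2\big)^{k2^{\ell+1}}\le\exp(C2^\ell L).$$

There are at most $e^{CL}$ triples $(i,\ell,r)$. A union bound shows that, for $u\ge u_0(k)$, with probability at least $1-e^{-u^2/4}$,

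$$S_{i\ell r}\le4ru\quad\text{for all }i,\ell,r. \tag{4}$$

Now let $a$ be arbitrary with $\|a_j\|_2\le1$. Rank the entries of each $a_j$ by decreasing modulus, and assign level $\ell$ to the ranks in $[2^\ell,2^{\ell+1})$. Let $\omega_{j\ell}$ be the Euclidean norm of the entries of level $\ell$. Let $\alpha_{j\ell}$ be $2^{\ell/2}$ times the modulus of the entry of rank $2^\ell$. Then

$$\sum_\ell\omega_{j\ell}^2\le1,\qquad\alpha_{j\ell}\le1,\qquad\sum_\ell\alpha_{j\ell}^2\le2.$$

For $\xi\in\mathcal H$, order the $k$ pairs (level of $a_j(\xi_j)$, $j$) lexicographically. Let $i$ be the index of the largest pair, and let $(\ell,j)$ be the second largest pair. The $\xi$ with a given $(i,j,\ell)$ form the intersection of $\mathcal H$ with a product set. Consequently

$$G(a)=\sum_{i\ne j}\sum_\ell G(a^{ij\ell}),$$

where $a^{ij\ell}$ retains some entries of $a_i$ of level at least $\ell$, the entries of $a_j$ of level $\ell$, and some entries of each other vector of level at most $\ell$.

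Thus $|G(a^{ij\ell})|\le\omega_{j\ell}S_{i\ell r}$, with $r=\max\{1,\lceil\alpha_{i\ell}\sqrt L\rceil\}$. On the event (4), the Cauchy–Schwarz inequality gives

$$|G(a)|\le4u\sum_{i\ne j}\sum_\ell\omega_{j\ell}\big(1+\alpha_{i\ell}\sqrt L\big)\le4uk^2\Big(\sqrt{1+\log_2N}+\sqrt{2L}\Big).$$

Integrating the tail bound in $u$ proves the lemma. ∎

Let $\mathcal K$ be the convex hull of $\{T(a):\|a_j\|_2\le1\text{ for all }j\}$, a compact subset of $\mathbb C^{\mathcal H}$. Taking a convex hull does not change the supremum of a linear functional. Sudakov's minoration and Lemma 2 therefore show that any $\varepsilon$-separated set $\mathcal S\subset\mathcal K$ satisfies

$$\log|\mathcal S|\le C\varepsilon^{-2}\log N. \tag{5}$$

We now transfer (5) to $\mathcal G$. Fix $\theta(\mathbf s)=F_{\mathbf s}(x)$. Divide each $B_j$ into $R^d$ equal cubes, and let $P_R\theta$ be the average of $\theta$ over each product cell.

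For $\mathbf s$ uniform on $B$, the lag vector has density at most one. So (iii), Jensen's inequality and Plancherel's identity give

$$\|\theta-P_R\theta\|_{L^2(B)}\le C\sup_{|v|_\infty\le2/R}\|\vartheta_x(\cdot+v)-\vartheta_x\|_{L^2(\mathbb R^q)}\le CR^{-\min(\beta,1)}. \tag{6}$$

Put $f_j(t)=P(Z(t)\le x_j\mid W)$, which is a Borel function of $W(t)$. At distinct sites, $\theta(\mathbf s)=E\prod_jf_j(s_j)$. For $i\in\mathbb Z^d$, let $\bar f_j(i)$ be the mean of $f_j$ over $b_j+(i+[0,1]^d)/R$. On the cell indexed by $i_1,\dots,i_k\in\{0,\dots,R-1\}^d$, the value of $P_R\theta$ is $E\prod_j\bar f_j(i_j)$. By stationarity, this expectation is invariant under a common integer shift of the $i_j$.

Take $\Gamma=(\mathbb Z/3R\mathbb Z)^d$, represented by $\{-R,\dots,2R-1\}^d$. On these representatives, put $\varphi_1=\bar f_1I_{\{0,\dots,R-1\}^d}$ and $\varphi_j=\bar f_j$ for $j\ge2$. If $z+i_1$ lies in $\{0,\dots,R-1\}^d$, then every $z+i_j$ lies in the set of representatives. Hence, on the cell above,

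$$P_R\theta=3^d\,E\Big[\frac1N\sum_{z\in\Gamma}\prod_j\varphi_j(z+i_j)\Big].$$

Expand $\varphi_j(z)=\sum_\eta a_j(\eta)e^{2\pi\mathrm i\,\eta\cdot z/(3R)}$. Since $|\varphi_j|\le1$, we have $\|a_j\|_2\le1$. The expression in brackets, as a function on $\Gamma^k$, has Fourier coefficients $T(a)$ on $\mathcal H$ and zero elsewhere. By Parseval's identity, $P_R\theta$ is thus the image of $ET(a)\in\mathcal K$ under a fixed linear map into $L^2(B)$, of norm at most $3^{d+dk/2}$.

Choose $R\le C\varepsilon^{-1/\min(\beta,1)}$ so that (6) is at most $\varepsilon/4$. An $\varepsilon$-separated subset of $\mathcal G$ then yields a $c\varepsilon$-separated subset of $\mathcal K$ of the same size. By (5), $H(\varepsilon)\le C\varepsilon^{-2}\log(1/\varepsilon)$.

Finally, a ball of $H^\beta$ on a bounded cube of $\mathbb R^q$ has $L^2$ entropy $O(\varepsilon^{-q/\beta})$ (Birman and Solomyak 1967). The constant $\vartheta_x^0$ adds $O(\log(1/\varepsilon))$. This gives the other bound. ∎

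## Appendix 2: Proof of Theorem 2

*Number of tuples.* Step 2 involves at least $\lambda^d/2$ values of $z$. For each of them, $N_{z,1},\dots,N_{z,k}$ are independent binomial variables with means at least $c\lceil\rho\rceil$. By the Paley–Zygmund inequality, each is at least half its mean with probability at least $c$. Hence $Em\ge2c_1n$ for some $c_1>0$.

Moving one location changes $m$ by at most one, so the bounded differences inequality gives $P(m<c_1n)\le e^{-cn}$. The loss never exceeds one, and we may therefore assume $m\ge c_1n$.

*Conditional structure.* Fix $x$, and keep the notation $\theta$ and $f_j$ of Appendix 1. Write $\|\cdot\|_B$ for the norm of $L^2(B)$ and $Y_l=I_{\{V^l\le x\}}$. Let $\mathcal C$ record, for each location of each group $j$, the cube $z+B_j$ in which it falls.

Almost surely, no location is used twice. Given $\mathcal C$ and $W$, the pairs $(\mathbf s^l,Y_l)$ are therefore independent. For a tuple formed at $z$, the configuration has a density $p_z$ on $B$, with $c\le p_z\le C$ by (i). Its regression function is $\Phi_z(\mathbf s)=\prod_jf_j(z+s_j)$. Define

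$$\bar p=\sum_z\frac{m_z}mp_z,\qquad\Delta=\sum_z\frac{m_z}m\,p_z\,(\Phi_z-\theta).$$

For almost all $\mathbf s$, we have $E\Phi_z(\mathbf s)=\theta(\mathbf s)$. Also, for $z\ne z'$, the covariance of $\Phi_z(\mathbf s)$ and $\Phi_{z'}(\mathbf s)$ equals that of the corresponding indicators of $Z$. By (ii), its modulus is at most $C(1+|z-z'|)^{-\gamma}$. This is summable, and $\mathcal C$ is independent of $W$, so

$$E\big[\|\Delta\|_B^2\mid\mathcal C\big]\le C\sum_z(m_z/m)^2\le C\lceil\rho\rceil/m\le C\lambda^{-d}. \tag{7}$$

*Least squares.* For $\theta'\in\mathcal G_\varepsilon$, put $v=\theta'-\theta$ and

$$D(\theta')=\frac1m\sum_l\Big[(Y_l-\theta'(\mathbf s^l))^2-(Y_l-\theta(\mathbf s^l))^2\Big].$$

Given $\mathcal C$ and $W$, its mean is $\int_Bv^2\bar p-2\int_Bv\Delta$. Each summand has modulus at most $\min\{1,2|v(\mathbf s^l)|\}$.

Apply Bernstein's inequality and a union bound. With conditional probability at least $1-2e^{-u}$, every $D(\theta')$ differs from its mean by at most

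$$C\|v\|_B\sqrt{\frac{H(\varepsilon)+u}m}+C\,\frac{H(\varepsilon)+u}m.$$

Write $\mathcal E=\|\Delta\|_B^2+(H(\varepsilon)+u)/m$. On that event, for all $\theta'\in\mathcal G_\varepsilon$,

$$c\|\theta'-\theta\|_B^2-C\mathcal E\le D(\theta')\le C\|\theta'-\theta\|_B^2+C\mathcal E.$$

By maximality, some element of $\mathcal G_\varepsilon$ lies within $\varepsilon$ of $\theta$. Since $\hat\theta_x$ minimizes $D$, it follows that $\|\hat\theta_x-\theta\|_B^2\le C(\varepsilon^2+\mathcal E)$. Integrating in $u$ and using (7),

$$E\|\hat\theta_x-\theta\|_B^2\le C\big(\varepsilon^2+H(\varepsilon)/n+\lambda^{-d}\big).$$

For $\varepsilon^2=r_n$, Proposition 1 gives $H(\varepsilon)\le Cnr_n$ in both regimes. The bound is uniform in $x$, so $E\|\check F-F\|^2\le C(r_n+\lambda^{-d})$. Step 5 ensures that $\|\hat F-F\|\le2\|\check F-F\|+\varepsilon$, which completes the proof. ∎

## Appendix 3: Proof of Lemma 1

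Let $\mathbf s\in B$. Two of its sites are more than $\delta$ apart in sup-distance, so they cannot share a patch. Condition on the centers and labels. Because any $k-1$ phases of a block are independent and uniform, a nonempty product $\prod_{j\in J}W(s_j)$ has mean zero unless $|J|=k$ and the sites occupy all $k$ patches of one active block.

In that case, $s_j-y\in b_{p(j)}+[0,\delta]^d$ for a center $y$ and a permutation $p$. Thus $y+b_{p(j)}-b_j\in[-\delta,1]^d$ for every $j$. Averaging over $j$ gives $y\in[-\delta,1]^d$. Hence $|b_{p(j)}-b_j|_\infty\le1+\delta$, and $p$ is the identity.

Write $\xi\cdot\mathbf s=\sum_j\xi_j\cdot s_j$. Expanding the cosines into exponentials and averaging over the phases gives

$$E\prod_j\cos\big(2\pi\xi_j\cdot(s_j-y)+\psi_j\big)=2^{1-k}\sigma\cos(2\pi\xi\cdot\mathbf s).$$

For $x\in X$, we have $F^Q_{\mathbf s}(x)=2^{-k}E\prod_j(1-W(s_j))$. Campbell's formula for the centers now yields

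$$F^Q_{\mathbf s}(x)=2^{-k}+\kappa\sum_{\xi\in\Xi}a_Q(\xi)\cos(2\pi\xi\cdot\mathbf s),\qquad\kappa=\kappa_0\int_{\mathbb R^d}\prod_j\chi(s_j-b_j-y)\,dy, \tag{8}$$

where $\kappa_0\ne0$ is a constant. For $x\notin X$, the function $F^Q_{\mathbf s}(x)$ depends on neither $\mathbf s\in B$ nor $Q$.

Both $\kappa$ and $\xi\cdot\mathbf s$ depend only on the lags $w=(s_j-s_1)_{j\ge2}$. As a function of $w$, $\kappa$ is smooth, compactly supported and of constant sign, and it is nonzero at $w^0=(b_j-b_1)_{j\ge2}$. Fix $K\ge2$ so large that $|\kappa|\ge c$ on the cube of side $1/K$ centered at $w^0$.

Let $A$ be the set of $(\mathbf s,x)$ with $s_1\in b_1+[1/4,3/4]^d$, $w$ in that cube, and $x\in X$. Then $A\subset B\times X$. The functions $I_A\cos(2\pi\xi\cdot\mathbf s)$, $\xi\in\Xi$, are orthogonal, with a common positive norm independent of $R$. Let $e_\xi$ be their normalizations. Restricting (8) to $A$ proves (b) and (c).

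For (a), Leibniz's rule and Parseval's identity bound the $H^\ell(\mathbb R^q)$ norm of the last term of $F^Q_{\mathbf s}(x)$ in (8) by $C_\ell R^\ell\|a_Q\|_2$, for each integer $\ell\ge0$. Interpolation gives the same bound for $\ell=\beta$. So (iii) holds if $c_0$ is small.

It remains to check (ii). The restrictions of $Z$ to sets more than $3\Lambda$ apart in sup-distance are independent. Put $\tau=Q(\sigma\ne0)$. Any $2k$ distinct sites all avoid the active blocks with probability at least $1-2k\tau$, and their signs are then independent and fair. The left side of the inequality in (ii) is therefore at most $6k\tau$ at every distance. Thus (ii) holds if $\tau_0$ is small. ∎

## Appendix 4: Proof of Theorem 1

Let $\mathcal R$ be the worst-case MISE of the estimator, which we may assume finite. On data with values $\pm v_0$, expression (2) becomes

$$\hat F=\sum_{|J|\le k}P_J\,\zeta_J,\qquad\zeta_J=\prod_{i\in J}\zeta(t_i),$$

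where $P_J$ depends only on $\mathbf s$, $x$ and the locations. The process with no active blocks belongs to $\mathcal Z$. Under it, the $\zeta_J$ are orthonormal given the locations, so

$$E\sum_{|J|=k}\|P_J\|^2\le\mathcal R. \tag{9}$$

Put $\tau=\min(\tau_0,c_0)R^{-\beta}$. For $\xi\in\Xi$, let $Q^\pm$ give mass $\tau$ to $(\xi,\pm1)$ and the remaining mass to $(\xi,0)$. By Lemma 1(a), both processes belong to $\mathcal Z$.

Let $d_J$ be the difference between the two conditional expectations of $\zeta_J$ given the locations. Given also the centers, these expectations factorize over blocks. The factor of a block does not depend on the sign of $\sigma$ unless the locations indexed by $J$ meet all its $k$ patches. Hence $|d_J|\le2\tau$, and $d_J=0$ outside the collection $\mathcal J$ of $k$-element sets whose locations have sup-diameter at most $\Lambda$. By (i), $E|\mathcal J|\le Cn^k\lambda^{-q}$.

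Under either process, the bias of $\langle\hat F,e_\xi\rangle$ is at most $\sqrt{\mathcal R}$ in modulus. By Lemma 1(c), either $\mathcal R\ge c\tau^2$ or, for every $\xi$,

$$c\tau\le\Big|E\sum_{J\in\mathcal J}d_J\langle P_J,e_\xi\rangle\Big|\le2\tau\,(E|\mathcal J|)^{1/2}\Big(E\sum_{|J|=k}\langle P_J,e_\xi\rangle^2\Big)^{1/2}.$$

In the second case, square and sum over $\xi$. Bessel's inequality and (9) give $cR^q\le n^k\lambda^{-q}\mathcal R$. In both cases,

$$\mathcal R\ge c\min\{R^{-2\beta},\ R^qn^{-k}\lambda^q\}.$$

The choice $R=\lceil(n^k\lambda^{-q})^{1/(2\beta+q)}\rceil$ proves the theorem. ∎

## Appendix 5: Proof of Theorem 3

*The prior.* Take integers $m$ and $R$ with $N=\lfloor R^q/m\rfloor\ge4$, and choose $m$ disjoint subsets of $\Xi$, each of size $N$. Draw $\xi^l$ uniformly from the $l$-th subset, independently for $l\le m$. Let $Q$ give mass $\tau/m$ to each $(\xi^l,1)$ and the remaining mass to an inactive label. By Lemma 1(a), all the resulting processes belong to $\mathcal Z$ provided that

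$$\tau\le\tau_0,\qquad R^\beta\tau/\sqrt m\le c_0. \tag{10}$$

*Information in the data.* Condition on the locations and centers, which are independent of the $\xi^l$. For a block containing $r\ge1$ locations, the vector of observed signs has probability mass function

$$p=(1-\tau)2^{-r}+\frac\tau m\sum_{l=1}^mp_{\xi^l},$$

where $p_\xi$ is the mass function under the label $(\xi,1)$. The prior mean $\bar p$ of $p$ is at least $2^{-r-1}$. By independence of the $\xi^l$, the prior mean of the chi-squared divergence of $p$ from $\bar p$ is

$$\sum_{v\in\{-1,1\}^r}\frac{\mathrm{Var}\,p(v)}{\bar p(v)}\le2^{r+1}\frac{\tau^2}{m^2}\sum_lE\sum_vp_{\xi^l}(v)^2\le2^{r+1}\frac{\tau^2}m. \tag{11}$$

Given the $\xi^l$, the blocks are independent, and the signs outside them are independent and fair. The conditional mutual information is at most the mean Kullback–Leibler divergence from the product of the laws $\bar p$. It is therefore at most the sum of (11) over the occupied blocks.

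Let $n_i$ count the locations within sup-distance $\Lambda$ of $t_i$. Since $n/\lambda^d$ is bounded, $E2^{n_i}\le2(1+C\lambda^{-d})^n\le C$. Revealing the centers can only increase information, so the mutual information $\mathcal I$ between $(\xi^1,\dots,\xi^m)$ and the data satisfies

$$\mathcal I\le\frac{2\tau^2}mE\sum_{i=1}^n2^{n_i}\le C_1\frac{n\tau^2}m.$$

*Reduction to testing.* Suppose that

$$C_1n\tau^2/m^2\le\tfrac14\log N. \tag{12}$$

The $\xi^l$ are independent, so their individual mutual informations with the data sum to at most $\mathcal I$. By Fano's inequality, any estimators $\hat\xi^l$ satisfy

$$\frac1m\sum_lP(\hat\xi^l\ne\xi^l)\ge1-\frac{\mathcal I/m+\log2}{\log N}\ge\frac14.$$

Given $\hat F$, let $(\hat\xi^l)$ index a member $F^{\hat Q}$ of our finite family that is nearest to it. By Lemma 1(b),

$$\|\hat F-F^Q\|^2\ge\tfrac14\|F^{\hat Q}-F^Q\|^2\ge c\,\frac{\tau^2}{m^2}\sum_lI_{\{\hat\xi^l\ne\xi^l\}}.$$

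Thus (10) and (12) imply $\sup_{\mathcal Z}\mathrm{MISE}(\hat F)\ge c\tau^2/m$.

*Choice of parameters.* Let $\eta>0$ be a small constant. If $q\le2\beta$, take

$$m=\lceil n^{q/(2\beta+q)}\rceil,\qquad R=\lceil(4m)^{1/q}\rceil,\qquad\tau=\eta m/\sqrt n.$$

Then $N\ge4$, $\tau\le2\eta$, $R^\beta\tau/\sqrt m\le C\eta$ and $n\tau^2/m^2=\eta^2$. So (10) and (12) hold for small $\eta$, and $\tau^2/m\ge\eta^2n^{-2\beta/(2\beta+q)}$.

If $q>2\beta$, take

$$m=\lceil(n/\log n)^{1/2}\rceil,\qquad R=\lceil m^{1/(2\beta)}\rceil,\qquad\tau=\eta.$$

Then $N\ge\lfloor m^{q/(2\beta)-1}\rfloor$, so $\log N\ge c\log n$ for large $n$. Moreover, $R^\beta\tau/\sqrt m\le C\eta$ and $n\tau^2/m^2\le\eta^2\log n$. Again (10) and (12) hold for small $\eta$, and $\tau^2/m\ge c(\log n/n)^{1/2}$. ∎

## References

Barron AR (1993) Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans Inf Theory* 39:930–945

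Birman MS, Solomyak MZ (1967) Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math USSR Sb* 2:295–317

Boedihardjo MT (2024) Injective norm of random tensors with independent entries. arXiv:2412.21193

Boucheron S, Lugosi G, Massart P (2013) *Concentration inequalities*. Oxford University Press, Oxford

Dai G, Wang K (2026) Sharp injective norm bounds for inhomogeneous Gaussian tensors and sparse extensions. arXiv:2611.02813

Donoho DL, Johnstone IM (1994) Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab Theory Relat Fields* 99:277–303

García-Soidán P, Menezes R, Rubiños Ó (2014) Bootstrap approaches for spatial data. *Stoch Environ Res Risk Assess* 28:1207–1219

Ghadermarzy N, Plan Y, Yılmaz Ö (2019) Near-optimal sample complexity for convex tensor completion. *Inf Inference* 8:577–619. arXiv:1711.04965

Hall P, Patil P (1994) Properties of nonparametric estimators of autocovariance for stationary random fields. *Probab Theory Relat Fields* 99:399–424

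Lahiri SN, Zhu J (2006) Resampling methods for spatial regression models under a class of stochastic designs. *Ann Stat* 34:1774–1813

Lu Z, Tjøstheim D (2014) Nonparametric estimation of probability density functions for irregularly observed spatial data. *J Am Stat Assoc* 109:1546–1564

Mastrilli G (2025) Minimax estimation of the structure factor of spatial point processes. arXiv:2511.14551

Matérn B (1960) Spatial variation. *Meddelanden från Statens Skogsforskningsinstitut* 49(5)

Nikias CL, Raghuveer MR (1987) Bispectrum estimation: a digital signal processing framework. *Proc IEEE* 75:869–891

Yang Y, Barron A (1999) Information-theoretic determination of minimax rates of convergence. *Ann Stat* 27:1564–1599
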